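# A Generalized Schwarz Algorithm for Obstacle Problems without Overlap and with a Mesh-Independent Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We construct nonoverlapping generalized Schwarz algorithms for linear finite element discretizations of obstacle problems with a symmetric, uniformly elliptic operator. At each interface node, the Robin parameter is replaced by a monotone function of one variable, which the neighbouring subdomain computes. The main result holds in two and three dimensions, for nested quasi-uniform meshes whose coarse simplices are the subdomains, with exact local and coarse solves. For suitable fixed parameters, each iteration reduces a given upper bound for the energy error by a factor independent of the mesh size, the number of subdomains, the load and the obstacles. For two subdomains, under a discrete maximum principle, the factor is explicit. A one-dimensional example shows that fixed linear transmission conditions cannot give a rate uniform in both the overlap and the obstacles.

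**Keywords**—Obstacle problems, Generalized Schwarz algorithms, Nonlinear Robin conditions, Cross points, Convergence rate.

## 1. INTRODUCTION

Generalized Schwarz algorithms couple the subdomains through Robin conditions [1–3]. Zhou, Zeng and Tang [4] brought this idea to obstacle problems and proved convergence under a condition on the overlap; see also [5]. In their experiments, good parameters made the iteration counts almost insensitive to the overlap, but their theory gives no rate. We ask whether pointwise transmission conditions can remove the dependence on the overlap and the mesh altogether, for all obstacles.

For linear equations, mesh-independent Robin methods are known for two subdomains [6] and, with nonlocal operators, in the presence of cross points [7]. There are related results for nonlinear equations with Lipschitz continuous Steklov–Poincaré operators [8], and substructuring preconditioners for constraints on the boundary [9]. With an obstacle inside the subdomains, the Steklov–Poincaré operators are not uniformly Lipschitz, because the contact set can come arbitrarily close to the interface. Convergence of a nonoverlapping method in this case is proved in [10].

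Global rates are known for two-level overlapping methods [11–13]. For mesh size $h$, subdomain size $H$ and overlap $\delta$, the bound in [13, Corollary 4.4 and Remark 4.5] on the iterations needed for a fixed error reduction is of order
$$(1+H/\delta)(1+\log(H/h))\quad(d=2),\qquad (1+H/\delta)\,H/h\quad(d=3).$$
Sharp bounds for several multigrid methods also depend on the mesh [14].

Our main result, Theorem 7, gives an algorithm with no overlap for which this number is $O(1)$. It holds for simplicial subdomains and quasi-uniform meshes, with exact subproblem solves and suitable parameters, from any feasible initial guess. Cross points are allowed. No regularity of the obstacles, strict complementarity or discrete maximum principle is assumed. The local problems of one iteration have, in total, $O(1+\log(1/H))$ times as many unknowns as the original problem, however small $h$ is. We know of no earlier nonoverlapping method with such a rate for interior obstacles.

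The proof rests on Theorem 2. Let $F$ be the minimal energy of a subdomain as a function of its interface values, and let $Q$ be the same quantity without load and obstacles. If the subdomain matrix is a graph Laplacian, then
$$\Phi\le F\le\Phi+Q,$$
where $\Phi$ is a sum of functions of one variable, obtained by shifting all interface values by the same constant. Thus the effect of the obstacles is pointwise, up to a term controlled by linear theory.

Several ingredients have precedents. For quadratic $F$, the inequality comes from the Beurling–Deny splitting of a Dirichlet form into jump and killing parts. Testing a Schur complement on constants is a form of probing [15]. Nonlinear transmission conditions were used for wave equations in [16]. Chen, Peng and Wang [17] solve obstacle problems on graphs in randomized nearly linear time. They store convex functions at vertices, eliminate vertices of degree one, and round breakpoints geometrically. We use nodal functions and geometric rounding too, but Theorem 2 lets us eliminate a subdomain with arbitrarily many interface nodes. Lemma 6 is an estimate of the usual fictitious space type.

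Section 2 describes the algorithm for two subdomains, and Section 3 proves the basic inequality and the rate. Section 4 treats many subdomains. Section 5 contains examples, including the lower bound for linear conditions.

## 2. OBSTACLE PROBLEM AND THE ALGORITHM WITH TWO SUBDOMAINS

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polyhedral domain, and let $f\in L^2(\Omega)$. Let $a$ be a symmetric bilinear form with
$$\alpha|v|_1^2\le a(v,v)\le M|v|_1^2,\qquad v\in H_0^1(\Omega),$$
where $\alpha>0$ and $|\cdot|_1$ is the $H^1$ seminorm. Let $V^h$ be the continuous piecewise linear functions on a shape-regular triangulation, with nodal basis $\lambda_x$, boundary nodes included. We identify functions with their nodal vectors and put
$$K^h=\{v\in V^h:\ \phi_x\le v_x\le\psi_x\text{ for all nodes }x\}.$$
The obstacle values may be infinite. We require only that $K^h\neq\emptyset$ and that $\phi_x=\psi_x=0$ on $\partial\Omega$. The boundary condition is thus treated as an obstacle.

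The discrete solution $u_h$ minimizes $J(v)=\frac12a(v,v)-(f,v)$ over $K^h$. Its variational inequality gives
$$E(v):=J(v)-J(u_h)\ge\tfrac12a(v-u_h,v-u_h),\qquad v\in K^h.\tag{1}$$

Given an iterate $u\in K^h$, put $r_x=a(u,\lambda_x)-(f,\lambda_x)$ at interior nodes and $r_x=0$ on $\partial\Omega$. Let $\iota_x$ equal $0$ on $[\phi_x-u_x,\psi_x-u_x]$ and $+\infty$ elsewhere. Then
$$J(u+v)-J(u)=\tfrac12a(v,v)+\langle r,v\rangle\qquad\text{if }u+v\in K^h.\tag{2}$$

All subdomain problems will have the following form. A *block* consists of

- a finite node set, split into disjoint parts $D\ne\emptyset$ and $I$;
- a form $b(v,w)=\sum_{\{x,y\}}b_{xy}(v_x-v_y)(w_x-w_y)$ with $b_{xy}\ge0$, whose positive weights form a connected graph;
- lower semicontinuous convex functions $j_y:\mathbb R\to(-\infty,\infty]$, $y\in I$, with $j_y(0)=0$.

Write $b(v)=b(v,v)$, and let $B$ be the matrix of $b$. For $\xi\in\mathbb R^D$ define
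$$F(\xi)=\min_{v|_D=\xi}\Big\{\tfrac12b(v)+\sum_{y\in I}j_y(v_y)\Big\},\qquad Q(\xi)=\min_{v|_D=\xi}\tfrac12b(v).\tag{3}$$
The minimizers are unique, and we call them $W(\xi)$ and $\Pi\xi$. Note that $F(0)\le0$. The *Robin laws* $g_x$ of the block and their potential $\Phi$ are
$$g_x(t)=(BW(t\mathbf 1))_x,\quad x\in D,\qquad \Phi(\xi)=F(0)+\sum_{x\in D}\int_0^{\xi_x}g_x(t)\,dt.\tag{4}$$
Lemma 1 will show that each $g_x$ is nondecreasing, so $\Phi$ is convex.

Now divide $\Omega$ into two disjoint Lipschitz domains $\Omega_1,\Omega_2$ resolved by the mesh, where $\overline\Omega_1$ meets $\partial\Omega$. The next condition is needed only for the algorithm with two subdomains.

**CONDITION M.** We have $a=a_1+a_2$, where $a_i(v,w)=\int_{\Omega_i}\mathsf A\nabla v\cdot\nabla w$ with $\mathsf A$ symmetric, bounded and uniformly positive definite. The matrix of $a_2$ on the nodes of $\overline\Omega_2$ has nonpositive off-diagonal entries.

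This holds, for example, for a scalar coefficient on a nonobtuse mesh. Then $\Omega_2$ defines a block with $b=a_2$. Here $D$ consists of the nodes of $\overline\Omega_1\cap\overline\Omega_2$, and $I$ of the other nodes of $\overline\Omega_2$.

**ALGORITHM NGSA1.**

Step 1. Choose $u^0\in K^h$ and $0<\omega\le1$. Set $n:=0$.

Step 2. With $u=u^n$, put $j_x(s)=r_xs+\iota_x(s)$ at all nodes. Compute the laws (4) of $\Omega_2$.

Step 3. Find the finite element function $v$ on $\overline\Omega_1$ that minimizes
$$G(v)=\tfrac12a_1(v,v)+\sum_{x\in\overline\Omega_1}j_x(v_x)+\Phi(v|_D).$$

Step 4. Put $u^{n+1}=u^n+\omega v$ on $\overline\Omega_1$ and $u^{n+1}=u^n+W(\omega v|_D)$ on $\overline\Omega_2$. Increase $n$ by one and return to Step 2.

The function $G$ is strongly convex on its domain, so the algorithm is well defined. Its iterates lie in $K^h$.

**REMARK 1.** Let $\partial_iw(x)=a_i(w,\lambda_x)-\int_{\Omega_i}f\lambda_x$ be the discrete conormal derivative, and put $u_1=u^n+v$. At an interface node not in contact, Step 3 imposes
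$$\partial_1u_1(x)+g_x\big(u_1(x)-u^n(x)\big)=-\partial_2u^n(x).$$
A linear law $g_x(s)=ps$ would give the usual Robin condition.

## 3. CONVERGENCE THEOREMS

We begin with two results on an arbitrary block. We shall often use the following consequence of $b_{xy}\ge0$:
$$w\ge0,\quad w_x=0\quad\Longrightarrow\quad(Bw)_x\le0.\tag{5}$$

**LEMMA 1.** *The function $F$ is convex and continuously differentiable, with $\nabla F(\xi)=(BW(\xi))|_D$. If $\xi'\ge\xi$, then*
$$0\le W(\xi')-W(\xi)\le\Pi(\xi'-\xi).\tag{6}$$
*The laws $g_x$ are continuous and nondecreasing.*

**PROOF.** Partial minimization preserves convexity. Changing only the values of $W(\xi)$ on $D$ gives
$$F(\xi')\le F(\xi)+\langle (BW(\xi))|_D,\xi'-\xi\rangle+O(|\xi'-\xi|^2).$$
A finite convex function with such a bound at every point is continuously differentiable, with the stated gradient.

Suppose that $\eta\le0$ on $D$ and that $(B\eta)_y\le0$ wherever $\eta_y>0$. Then $b(\eta^+)\le b(\eta,\eta^+)\le0$, so $\eta\le0$.

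Let $w=W(\xi')-W(\xi)$. At $y\in I$ we have $-(BW)_y\in\partial j_y(W_y)$ for both minimizers, and hence $w_y(Bw)_y\le0$. Apply the preceding principle in turn to $-w$, to $-\Pi(\xi'-\xi)$ and to $w-\Pi(\xi'-\xi)$. This proves (6).

For $\xi=t\mathbf 1$ and $\xi'=t'\mathbf 1$ with $t'>t$, we get $w\le t'-t$, with equality on $D$. By (5), $(Bw)_x\ge0$ for $x\in D$. ∎

**THEOREM 2.** *For every block and every $\xi\in\mathbb R^D$,*
$$\Phi(\xi)\le F(\xi)\le\Phi(\xi)+Q(\xi).\tag{7}$$

**PROOF.** By Lemma 1 and (4), $F(t\mathbf 1)=\Phi(t\mathbf 1)$ for all $t$. Also $Q(t\mathbf 1)=0$. Join a constant vector to $\xi$ by the path
$$\xi^t=\min(\xi,t\mathbf 1),\qquad \min_x\xi_x\le t\le\max_x\xi_x.$$
At time $t$, the coordinates with $\xi_x>t$ move with unit speed and the others are at rest.

Put $w=W(t\mathbf 1)-W(\xi^t)$. By (6),
$$0\le w\le t\mathbf 1-\Pi\xi^t,$$
and all three functions vanish at a moving coordinate $x$. Two applications of (5) give
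$$0\le-(Bw)_x\le(B\Pi\xi^t)_x.$$
Since $\xi^t_x=t$, this says that
$$0\le\partial_x(F-\Phi)(\xi^t)\le\partial_xQ(\xi^t).$$
Summing over the moving coordinates and integrating in $t$ proves (7). ∎

For the two subdomains of Section 2, let $\sigma$ be a constant such that
$$Q(v|_D)\le\tfrac12\sigma\,a_1(v,v)\tag{8}$$
for all finite element functions $v$ on $\overline\Omega_1$ that vanish on $\partial\Omega$. This is an extension estimate of the kind used for the linear Dirichlet–Neumann method. An $H^1$ extension followed by Scott–Zhang interpolation [18] gives a $\sigma$ depending only on the two subdomains, the bounds for $\mathsf A$ and the shape regularity.

**THEOREM 3.** *Assume Condition M and let $\omega\le1/(1+\sigma)$. For all loads, obstacles and $u^0\in K^h$, Algorithm NGSA1 satisfies*
$$E(u^{n+1})\le(1-\omega)E(u^n).$$

**PROOF.** Let $v$ be the minimizer in Step 3 and let $e=u_h-u^n$. The lower bound in (7), together with (2) and (3), gives
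$$G(v)\le G(e|_{\overline\Omega_1})\le J(u_h)-J(u^n)=-E(u^n).$$
The upper bound in (7), together with (8) and convexity, gives
$$\begin{aligned}
J(u^{n+1})-J(u^n)&\le G(\omega v)+\tfrac12\omega^2\sigma a_1(v,v)\\
&\le\omega G(v)+(1-\omega)G(0)-\tfrac12\omega(1-\omega-\omega\sigma)a_1(v,v).
\end{aligned}$$
Since $G(0)=F(0)\le0$, the right side is at most $-\omega E(u^n)$. ∎

**REMARK 2.** By (6), $W(t\mathbf 1)$ is nondecreasing in $t$. In Step 2, each node therefore leaves the lower obstacle at most once and reaches the upper one at most once. The laws are piecewise linear with at most $2|I|$ breakpoints, and one continuation in $t$ finds them all. In the next section we use only a few samples of each law.

## 4. THE ALGORITHM WITH MANY SUBDOMAINS

Let $d\in\{2,3\}$, and scale $\Omega$ so that its diameter is at most one. The subdomains are the closed simplices $T$ of a conforming coarse triangulation of size $H$. The fine triangulation, of size $h$, refines it. Both are shape regular and quasi-uniform. Condition M is not assumed.

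In this section, all constants depend only on $\alpha$, $M$, and the shape regularity and quasi-uniformity of the meshes.

On each subdomain we use the form
$$b_T(v)=h^{d-2}\sum_{\text{fine edges }xy\subset T}(v_x-v_y)^2,$$
which is uniformly equivalent to $|v|_{1,T}^2$. Let $V^H$ be the coarse linear finite element space without boundary conditions, with nodal basis $\chi_z$. For each coarse vertex $z$, including those on $\partial\Omega$, number the subdomains containing $z$ as $T_{z,1},\dots,T_{z,m_z}$. Put
$$X_{z,k}=T_{z,1}\cup\dots\cup T_{z,k},\qquad X_z=X_{z,m_z},\qquad L=\max_zm_z.$$
Shape regularity bounds $L$.

**LEMMA 4.** *There are a numbering and a constant $\sigma$ with the following properties. For $2\le k\le m_z$, the set $T_{z,k}\cap X_{z,k-1}$ is a nonempty union of $(d-1)$-faces of $T_{z,k}$. Every finite element function $v$ on $X_{z,k-1}$ has a finite element extension $\tilde v$ to $T_{z,k}$ with*
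$$b_{T_{z,k}}(\tilde v)\le\sigma\sum_{l<k}b_{T_{z,l}}(v).$$

**PROOF.** The set $X_z$ is the cone over the link of $z$. Since $\Omega$ is Lipschitz, the link is a triangulated circle or arc if $d=2$, and a triangulated 2-sphere or disk if $d=3$. All such complexes are shellable [19]. Thus the facets $\tau_1,\dots,\tau_{m_z}$ of the link can be ordered so that, for $2\le k\le m_z$, the union $Y=\tau_1\cup\dots\cup\tau_{k-1}$ is an arc or a disk, and $\tau_k\cap Y$ is either a $(d-2)$-ball in both boundaries or the whole boundary of both.

The identity on $\tau_k\cap Y$ extends to a piecewise linear homeomorphism $\partial\tau_k\to\partial Y$, and then to one of $\tau_k$ onto $Y$. Taking cones from $z$ gives a piecewise linear homeomorphism
$$\Theta:T_{z,k}\to X_{z,k-1}$$
that fixes the intersection of these sets.

There are only finitely many combinatorial types of numbered stars with at most $L$ simplices. Fix one map $\Theta$, in barycentric coordinates, for each type and each $k$. Shape regularity then bounds the derivatives of $\Theta$ and $\Theta^{-1}$, so
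$$|v\circ\Theta|_{1,T_{z,k}}\le C|v|_{1,X_{z,k-1}}.$$
Let $\tilde v$ be the Scott–Zhang interpolant of $v\circ\Theta$, with the averaging faces for nodes of the intersection chosen in the intersection. This interpolant preserves the finite element trace there and is stable in the $H^1$ seminorm [18]. ∎

Fix this numbering. To each pair $(z,k)$ we attach a block with form $b_{z,k}$.

- For $k\ge2$, the nodes are those of $T_{z,k}$, the set $D$ consists of those in $X_{z,k-1}$, and $b_{z,k}=b_{T_{z,k}}$. Let $\rho(y)$ be the distance from $y$ to $D$.
- For $k=1$, the set $I$ consists of all nodes of $T_{z,1}$. The set $D$ is one additional node $z^*$, which carries a coarse value $c_z$, and
$$b_{z,1}=b_{T_{z,1}}(v)+H^{-2}h^d\sum_{y\in I}(v_y-c_z)^2.$$
Let $\rho=H$ on $I$ and $\rho(z^*)=0$.

We sample the laws on a dyadic grid, using only a layer near $D$ for very small and very large shifts. Given $\varepsilon>0$ and $\Lambda\ge1$, put
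$$t_i=2^i\varepsilon,\qquad \ell_i=\Lambda2^{-|i|/2},\qquad I_i=\{y\in I:\rho(y)<\ell_i\},\qquad i\in\mathbb Z.$$
For $t=\pm t_i$, let $\widetilde W(t)$ solve the first problem in (3) with $\xi=t\mathbf 1$ and the additional constraint $v=W(0)$ on $I\setminus I_i$. Put $\tilde g_x(t)=(B\widetilde W(t))_x$.

Only finitely many $I_i$ are nonempty. If $I_i=\emptyset$, then $\tilde g_x(t)=g_x(0)+\beta_xt$, where $\beta_x=\sum_{y\in I}b_{xy}$. Define the *sampled laws* by
$$\hat g_x(s)=\begin{cases}
\min\big(\{g_x(0)+\beta_xs\}\cup\{\tilde g_x(t_i):t_i\ge s,\ I_i\ne\emptyset\}\big),&s>0,\\[2pt]
\max\big(\{g_x(0)+\beta_xs\}\cup\{\tilde g_x(-t_i):t_i\ge-s,\ I_i\ne\emptyset\}\big),&s<0.
\end{cases}$$
Let $\widehat\Phi$ be defined as in (4), with $\hat g_x$ in place of $g_x$.

**ALGORITHM NGSA2.**

Step 1. Choose $u^0\in K^h$, $\varepsilon_0>0$, $\Lambda\ge1$ and $0<q<1$. Set $n:=0$.

Step 2. Put $u=u^n$ and $\varepsilon=q^{n/2}\varepsilon_0$. For all $z$ in parallel, initialize
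$$j_{z,x}(s)=\chi_z(x)r_xs+\iota_x(s)\quad(x\in X_z),\qquad j_{z,z^*}=0.$$
For $k=m_z,\dots,1$, compute the sampled laws of block $(z,k)$ with the current functions $j_{z,y}$, $y\in I$. Then add $\int_0^s\hat g_x$ to $j_{z,x}(s)$ for every $x\in D$.

Step 3. Find $c\in V^H$ minimizing $\frac12|c|_1^2+\sum_zj_{z,z^*}(c_z)$.

Step 4. For all $z$ in parallel, construct $v_z$ on $X_z$ as follows. For $k=1,\dots,m_z$, apply the map $W$ of block $(z,k)$ to the values already known on $D$.

Step 5. Define $w\in V^h$ by $w_x=\sum_z\chi_z(x)v_z(x)$. Put $u^{n+1}=u^n+sw$, where $s\in[0,1]$ minimizes $J(u^n+sw)$. Increase $n$ by one and return to Step 2.

Every local problem is posed on one subdomain. It has Dirichlet data on the faces shared with earlier subdomains of the star, and Robin laws on the faces shared with later ones.

The next lemma measures the effect of sampling.

**LEMMA 5.** *For each of these blocks, $\widehat\Phi$ is convex and piecewise quadratic with finitely many pieces, and $\widehat\Phi\ge\Phi$. If $v$ is any vector on the block and $\xi=v|_D$, then*
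$$\widehat\Phi(\xi/2)\le\tfrac12\Phi(\xi)+4b(v)+C\Lambda^{-2}h^d\sum_y\Big(\varepsilon^2+\frac{|v_y|^3}{\varepsilon}\Big),\tag{9}$$
*where the sum is over the fine nodes of the block.*

**PROOF.** Fix $Z\subset I$ and $t>0$, and define $\widetilde W(t)$ and $\tilde g_x(t)$ by freezing the values on $Z$ at $W(0)$. Let $\zeta$ minimize $b$ subject to $\zeta=1$ on $D$ and $\zeta=0$ on $Z$. Put $\nu_x=(B\zeta)_x\ge0$ for $x\in D$.

By (6), $0\le W(t\mathbf 1)-W(0)\le t$. Applying (6) again, with $D\cup Z$ in place of $D$, we obtain
$$0\le W(t\mathbf 1)-\widetilde W(t)\le t(1-\zeta).$$
These functions vanish on $D$, so (5) gives
$$g_x(t)\le\tilde g_x(t)\le g_x(t)+t\nu_x.\tag{10}$$
By symmetry, the inequalities are reversed for $t<0$.

Next apply $\Phi\le F$ to the block in which $j_y$ is the indicator of $\{0\}$ on $Z$ and zero elsewhere. Its laws are $t\nu_x$. Hence
$$\sum_{x\in D}\nu_x\eta_x^2\le b(\eta)\qquad\text{whenever }\eta=0\text{ on }Z.\tag{11}$$

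Use (10) with $Z=I$ and with $Z=I\setminus I_i$. Since $g_x$ is nondecreasing, we get $\hat g_x\ge g_x$ for $s>0$ and $\hat g_x\le g_x$ for $s<0$. By its definition, $\hat g_x$ is piecewise affine and nondecreasing on each half-line. It is therefore nondecreasing throughout, and the first assertions follow.

Let $\nu^i$ correspond to $Z=I\setminus I_i$. For $t_{i-1}<s\le t_i$, whether or not $I_i$ is empty,
$$\hat g_x(s)\le\tilde g_x(t_i)\le g_x(2s)+t_i\nu_x^i.$$
Integrate this inequality and its counterpart for $s<0$. Since $F(0)\le0$, we find
$$\widehat\Phi(\xi/2)\le\tfrac12\Phi(\xi)+\tfrac12\sum_it_i^2\sum_{x:\,|\xi_x|>t_i}\nu_x^i.\tag{12}$$

Put
$$\eta^i=\min\{(|v|-t_{i-1})^+,\,t_{i-1}\},\qquad \kappa^i=(1-\rho/\ell_i)^+.$$
The nodal product $\kappa^i\eta^i$ vanishes on $I\setminus I_i$. It equals $t_i/2$ at the nodes of $D$ with $|\xi_x|>t_i$. By (11), the last term of (12) is at most $2\sum_ib(\kappa^i\eta^i)$.

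On each edge write
$$\kappa_x\eta_x-\kappa_y\eta_y=\kappa_x(\eta_x-\eta_y)+(\kappa_x-\kappa_y)\eta_y,$$
choosing $y$ to be a fine node. In both kinds of block, $\sum_xb_{xy}(\rho(x)-\rho(y))^2\le Ch^d$ for every fine node $y$. Therefore
$$b(\kappa^i\eta^i)\le2b(\eta^i)+C\ell_i^{-2}h^d\sum_y(\eta_y^i)^2.$$
Since $\sum_i|\eta_x^i-\eta_y^i|=\big||v_x|-|v_y|\big|$, we have $\sum_ib(\eta^i)\le b(v)$. Finally,
$$\sum_i\ell_i^{-2}(\eta^i_y)^2\le\Lambda^{-2}\Big(\sum_{i\le0}2^i\varepsilon^2+\sum_{i>0,\ t_i<2|v_y|}\frac{t_i^3}{\varepsilon}\Big)\le C\Lambda^{-2}\Big(\varepsilon^2+\frac{|v_y|^3}{\varepsilon}\Big).$$
This proves (9). ∎

Now fix one iteration and write $E=E(u)$. A *vector of stage $k$*, $0\le k\le L$, is a family $V=(c,(v_z))$ with $c\in V^H$ and $v_z$ a finite element function on $X_{z,\min(k,m_z)}$. At stage $0$, only $c$ is present. Blocks $(z,k)$ with $k>m_z$ are omitted from all sums. Put
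$$A_k(V)=|c|_1^2+\sum_z\sum_{l\le k}b_{z,l}(V),\qquad G_k=\tfrac12A_k+\Psi_k.$$
Here $\Psi_k(V)$ is the sum of the functions $j_{z,x}$ over all entries of $V$, as they stand in Step 2 after the blocks with $l>k$ have been processed, plus the constants $F_{z,l}(0)$ of those blocks. Thus $\Psi_k$ is convex and $\Psi_k(0)\le0$. Step 3 minimizes $G_0$.

If $V'$ is the restriction of $V$ to stage $k-1$, then
$$\Psi_k(V)=R_k(V')+\sum_z\sum_{y\in I_{z,k}}j_{z,y}(v_z(y)),\qquad
\Psi_{k-1}(V')=R_k(V')+\sum_z\widehat\Phi_{z,k}(V').\tag{13}$$
Here $I_{z,k}$ is the set $I$ of block $(z,k)$. The common part $R_k$ is convex, with $R_k(0)\le0$.

**LEMMA 6.** *There is a constant $C_1\ge1$ with the following properties.*

*(i) If $\Psi_L(V)<\infty$ and $w$ is formed from $V$ as in Step 5, then*
$$u+w\in K^h,\qquad\langle r,w\rangle=\Psi_L(V),\qquad a(w,w)\le C_1A_L(V).$$

*(ii) Let $e=u_h-u$. There is a vector $V^*$ of stage $L$, with $v_z=e|_{X_z}$, such that $A_L(V^*)\le C_1E$ and $\Psi_L(\lambda V^*)\le-\lambda E$ for $0\le\lambda\le1$.*

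**PROOF.** The first two claims in (i) hold because the $\chi_z$ form a nonnegative partition of unity.

Each $X_z$ is a union of at most $L$ shape-regular simplices connected through faces. Poincaré's inequality therefore holds on it with constant $CH$, and gives
$$H^{-2}\|v_z-c_z\|_{0,X_z}^2\le C|v_z|_{1,X_z}^2+CH^{-2}\|v_z-c_z\|_{0,T_{z,1}}^2\le C\sum_lb_{z,l}(V).$$
On a subdomain $T$, the function $w-c$ is the nodal interpolant of $\sum_{z\in T}\chi_z(v_z-c_z)$. The product formula on edges gives
$$|w-c|_{1,T}^2\le C\sum_{z\in T}\big(|v_z|_{1,T}^2+H^{-2}\|v_z-c_z\|_{0,T}^2\big).$$
Summing over $T$ proves (i).

For (ii), let $c_z$ be the mean of $e$ over $X_z$. Then $\|e-c_z\|_{0,X_z}\le CH|e|_{1,X_z}$. For two vertices $z,z'$ of one subdomain, this implies
$$H^{d-2}|c_z-c_{z'}|^2\le C\big(|e|_{1,X_z}^2+|e|_{1,X_{z'}}^2\big).$$
Hence $A_L(V^*)\le C|e|_1^2\le C_1E$ by (1). Finally, $\Psi_L(\lambda V^*)=\lambda\langle r,e\rangle\le-\lambda E$ by (2). ∎

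We can now prove the main result.

**THEOREM 7.** *Under the assumptions of this section, there are $\Lambda_0\ge1$ and $q_0<1$, depending only on $\alpha$, $M$ and the shape regularity and quasi-uniformity of the two meshes, with the following property. Let $\Lambda\ge\Lambda_0$ and $q_0\le q<1$. For every load, all obstacles, every $u^0\in K^h$ and every $\varepsilon_0>0$ with $\varepsilon_0^2\ge E(u^0)$, Algorithm NGSA2 is well defined, its iterates lie in $K^h$, and*
$$\tfrac12a(u^n-u_h,u^n-u_h)\le E(u^n)\le q^n\varepsilon_0^2,\qquad n\ge0.\tag{14}$$

**PROOF.** Let $P_k$ extend a vector of stage $k-1$ to stage $k$ by the maps $W$, as in Step 4. Theorem 2 and Lemma 5 give $F\le\widehat\Phi+Q$ for each block. Lemma 4 gives $\sum_zQ_{z,k}\le\frac12\sigma A_{k-1}$ for $k\ge2$. For $k=1$ we have $Q_{z,1}=0$, because $D$ is a single node. Also,
$$\sum_{y\in I}j_y(W_y)=F-\tfrac12b(W)\le F-Q\le\widehat\Phi.$$
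Thus (13) yields
$$G_k(P_kV)\le G_{k-1}(V)+\tfrac12\sigma A_{k-1}(V),\qquad \Psi_k(P_kV)\le\Psi_{k-1}(V).\tag{15}$$

*(a) A lower bound at every stage.* If $\Psi_L(V)<\infty$, then (2) and Lemma 6(i) give
$$-E\le J(u+w/C_1)-J(u)\le G_L(V)/C_1.$$
With $\theta=1/(1+\sigma)$, inequality (15) and convexity give
$$G_k(P_k(\theta V))\le\Psi_{k-1}(\theta V)+\tfrac12\theta A_{k-1}(V)\le\theta G_{k-1}(V).$$
By downward induction,
$$G_k\ge-C_2E\quad(0\le k\le L),\qquad C_2=C_1(1+\sigma)^L.\tag{16}$$

In particular, $G_0$ is bounded below. It is quadratic on each of finitely many closed polyhedra covering $V^H$. A quadratic bounded below on a polyhedron attains its minimum there, so Step 3 has a solution. Any solution may be used.

Since $G_k(V/2)\le\frac12G_k(V)-\frac18A_k(V)$, we also obtain from (16)
$$A_k(V)\le4G_k(V)+8C_2E.\tag{17}$$

*(b) The computed correction.* Let $V^0$ be the result of Step 3, and put $V^k=P_kV^{k-1}$ and $\Delta=-G_0(V^0)\ge0$. By (15) and (17),
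$$G_k(V^k)\le(1+2\sigma)G_{k-1}(V^{k-1})+4\sigma C_2E.$$
Hence $G_L(V^L)\le CE$, and (17) gives $A_L(V^L)\le CE$. The second inequality in (15) gives $\Psi_L(V^L)\le\Psi_0(V^0)\le-\Delta$.

By Lemma 6(i), $u+w\in K^h$ and
$$J(u+sw)-J(u)\le-s\Delta+\tfrac12C_3s^2E,\qquad0\le s\le1,\tag{18}$$
with a constant $C_3\ge1$. In particular, $u^{n+1}\in K^h$ and $E(u^{n+1})\le E$.

*(c) A lower bound for $\Delta$.* Suppose that $\varepsilon^2/2\le E\le\varepsilon^2$. For $0<\lambda\le1$, let $U^k$ be the restriction of $2^{k-L}\lambda V^*$ to stage $k$. Then $U^{k-1}$ is half the restriction of $U^k$.

Since $d\le3$, Sobolev's inequality and (1) give
$$h^d\sum_y|e_y|^3\le C\|e\|_{L^3(\Omega)}^3\le C|e|_1^3\le C\varepsilon^3.$$
Apply (9) to the blocks of stage $k$, and use $\Phi\le F\le\frac12b+\sum_{y\in I}j_y$. With (13) and the convexity of $R_k$, this gives
$$G_{k-1}(U^{k-1})\le\tfrac12G_k(U^k)+4C_1\lambda^2E+C\Lambda^{-2}\varepsilon^2.$$
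Lemma 6(ii) gives $G_L(U^L)\le-\lambda E+\frac12C_1\lambda^2E$. Iterating, and using $\varepsilon^2\le2E$, we find
$$-\Delta\le G_0(U^0)\le-\big(2^{-L}\lambda-9C_1\lambda^2-C_4\Lambda^{-2}\big)E.$$

Choose $\lambda=2^{-L}/(18C_1)$ and put $\gamma=2^{-L}\lambda/4$. Choose $\Lambda_0\ge1$ with $C_4\Lambda_0^{-2}\le\gamma$. Then $\Delta\ge\gamma E$. Taking $s=\gamma/C_3$ in (18), we conclude that
$$E(u^{n+1})\le q_0E,\qquad q_0=1-\frac{\gamma^2}{2C_3}\in[\tfrac12,1).\tag{19}$$

*(d) Induction on $n$.* Assume that $E(u^n)\le\varepsilon^2=q^n\varepsilon_0^2$. If $E(u^n)\ge\varepsilon^2/2$, then (19) gives $E(u^{n+1})\le q\varepsilon^2$. Otherwise, (b) gives $E(u^{n+1})\le\varepsilon^2/2\le q\varepsilon^2$. Together with (1), this proves (14). ∎

**REMARK 3.** Each subdomain belongs to $d+1$ blocks. In each block, $I_i$ is empty unless $\ell_i\ge h/C$, and
$$|I_i|\le C(H/h)^d\min(1,\ell_i/H).$$
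Summing over $i$ shows that the problems solved on one subdomain during one iteration have, in total, at most
$$C\big(1+\log(\Lambda/H)\big)(H/h)^d$$
unknowns. Each sampled law is described by $O(1+\log(\Lambda/h))$ numbers. An iteration needs a bounded number of exchanges between neighbours, one coarse problem, and the global sums for Step 5. These counts concern the sizes of the subproblems, not the arithmetic needed to solve them.

**REMARK 4.** By Friedrichs' inequality, any $\varepsilon_0^2\ge J(u^0)+\|f\|_0^2/(2\alpha)$ is admissible. The constants in the proof grow exponentially with $L$, the largest number of subdomains at a vertex. We have not tried to optimize them.

## 5. EXAMPLES

The following examples are analytic. Throughout, $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$. The first two use the domains tested in [4], with the overlap removed.

**EXAMPLE 1.** Let $\Omega$ be an interval divided at one node. Then $D$ is a single node, so $Q=0$ and we may take $\sigma=0$. Algorithm NGSA1 with $\omega=1$ gives $u^1=u_h$.

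**EXAMPLE 2.** Let $\Omega_1=(0,\frac12)\times(0,1)$. Take $\Omega_2=(\frac12,1)\times(0,1)$ for the square, or $\Omega_2=(\frac12,1)\times(0,\frac12)$ for the L-shaped domain. Use a uniform square grid cut into right triangles.

Condition M holds and the diagonal edges have weight zero. Reflecting nodal values across the interface proves (8) with $\sigma=1$. For $\omega=\frac12$, Theorem 3 gives
$$E(u^n)\le2^{-n}E(u^0)$$
for every mesh size, load and pair of obstacles.

**EXAMPLE 3.** We show that fixed linear conditions cannot give a uniform rate. Let $\Omega=(-\frac12,\frac12)$ and $f=0$, and use a uniform mesh with a node at $0$. Let $\Omega_1=(-\frac12,\delta)$ and $\Omega_2=(-\delta,\frac12)$, where $\delta\le\frac14$ is a positive multiple of $h$.

Let $\gamma_1,\gamma_2$ be any linear functionals of the nodal values in $[-\delta,\delta]$. This includes Robin conditions with two arbitrary parameters. Consider the iteration in which $u_i$ satisfies the discrete obstacle problem at the interior nodes of $\Omega_i$, vanishes on $\partial\Omega$, and
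$$\gamma_1(u_1)=\eta^n,\qquad\gamma_2(u_2)=\gamma_2(u_1),\qquad\eta^{n+1}=(1-\omega)\eta^n+\omega\gamma_1(u_2).$$

**PROPOSITION 8.** *Fix $\gamma_1,\gamma_2$ and $\omega\in\mathbb R$. If this iteration is well defined and has convergence factor at most $q<1$ for all obstacles, then $q\ge1-8\sqrt\delta$.*

**PROOF.** For $l,m\in\{2\delta,\frac12\}$, impose $\phi=\psi=0$ outside $(-l,m)$ and no constraint inside. Then $u_h=0$. On the overlap, $u_1$ is a multiple of $x+l$ and $u_2$ is a multiple of $m-x$. Substitution gives $\eta^{n+1}=(1-\mu(l,m))\eta^n$, where
$$\mu(l,m)=\omega\,\frac{(l+m)\big(\gamma_1(x)\gamma_2(1)-\gamma_1(1)\gamma_2(x)\big)}{\gamma_1(x+l)\,\gamma_2(m-x)}.$$
All four values of $\mu$ lie in $[1-q,1+q]$. In their cross ratio, the functionals and $\omega$ cancel. Hence
$$\frac{(1-q)^2}{4}\le\frac{\mu(2\delta,2\delta)\,\mu(\frac12,\frac12)}{\mu(2\delta,\frac12)\,\mu(\frac12,2\delta)}=\frac{4\delta}{(2\delta+\frac12)^2}\le16\delta.\qquad∎$$

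With an overlap of a few mesh cells, this iteration therefore needs at least of order $h^{-1/2}$ steps for a fixed error reduction in the worst case, whatever its fixed parameters are. Algorithm NGSA1 solves the same problems in one step.
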